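# Limits of Acceleration and Adaptation for Convex Problems with Unobserved Oracle Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much a first-order method can gain when the real errors of an inexact oracle are smaller than their uniform bound but cannot be observed. We minimize a convex function with Hölder-continuous subgradient on a compact convex set. Each of the $N$ answers of the oracle is an affine minorant, and the oracle may choose its accuracy after seeing the query.

For every prescribed distribution of the errors, we find the dimension-free minimax accuracy of randomized methods up to logarithmic factors. For smooth functions and $G$ exact answers it is $\min\{1/G,\,N/G^3\}$, up to a factor $\ln(eG)$ that disappears when $G^2\ge N\ln(eN)$. If the exact answers were marked, it would be $1/G^2$.

We then show that no method adapts to the distribution. Suppose a method reaches a small constant accuracy whenever $G$ answers are exact. Then, in high dimension, its error is at least of order $\min\{1/G,\,(G+b)/G^3\}$ on some smooth problem with at most $b$ inexact answers, for every $b\le N-G$. One deterministic method matches this bound for all $b$, up to logarithmic factors.

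## 1. Introduction

In this paper, we study lower complexity bounds for convex minimization with an inexact first-order oracle. Devolder, Glineur and Nesterov [2] introduced the $(\delta,L)$-oracle and proved that accelerated methods must accumulate its error. Their intermediate methods [3] trade speed against this accumulation. Kamzolov, Dvurechensky and Gasnikov [1] combined the idea with Nesterov's universal methods [4] in the Universal Intermediate Gradient Method (UIGM).

Let $\nu$ and $M$ be the Hölder exponent and constant, $R$ the radius of the feasible set, and $\delta_u$ a bound on all oracle errors. With exact prox-mappings and the best choice of the target accuracy, the bound of [1, Theorem 4.2] after $N$ steps has order

$$
\frac{MR^{1+\nu}}{N^{(1+\nu)/2}\,T^{\nu}}+T\delta_u,\qquad T=N^{p-1},\quad p\in[1,2]. \tag{1}
$$

The authors of [1] also propose a switching policy, intended to match the best $p$. In their experiments it is too cautious. They explain that the real errors can be smaller than the theoretical estimate and cannot be measured [1, Sect. 7]. We ask how far (1) can be improved in exactly this situation.

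Several lines of research treat non-uniform errors. In [7], the user chooses the error of each call. Bundle methods handle minorants of unknown accuracy [8], accuracy on demand [9], and a coarse uncontrolled oracle used beside a fine one [10]. In the last two settings, the method knows which answers to trust. AdaGrad stepsizes do not require the value of a uniform error bound [11]. Adversarial subgradient errors in nonsmooth problems are studied in [12], and corrupted gradients accompanied by more reliable function values in [13, 14]. We are not aware of published minimax bounds for accurate answers hidden among inaccurate ones.

We prove two lower bounds for randomized methods and match each of them up to logarithmic factors. Both hold in high dimension, against an oracle that may place its accurate answers adaptively.

The first bound concerns a known distribution of errors. Let $\delta_G$ bound the $G$-th smallest of the $N$ errors. Up to logarithmic factors, the minimax accuracy is

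$$
\Phi=\min_{1\le G\le N}\ \min_{1\le T\le\max\{1,\,G^2/N\}}\left\{\frac{MR^{1+\nu}}{G^{(1+\nu)/2}\,T^{\nu}}+T\delta_G\right\} \tag{2}
$$

(Theorem 4.1 and Corollary 6.2). Thus (1) can be applied to the best $G$ answers alone, but the acceleration parameter is then capped at $G^2/N$ instead of $G$. In particular, acceleration is impossible when at most $\sqrt N$ answers are useful.

The second bound shows that $G$ has to be chosen in advance (Theorems 5.1 and 7.1). A method that is protected against all but $G$ answers being poor cannot profit from more than $G$ exact answers. Hence no policy is optimal for all error distributions. For smooth functions, every method loses a factor of order $N$ on some distribution (Corollary 5.2).

Our hard instances use the resisting oracle of [5], local smoothing as in [6], and random orthonormal directions as in [15]. The new element is a chain whose pieces drop in level at hidden places. It lets the oracle answer exactly both when the method moves on and when it waits. Our upper bounds combine the accelerated level scheme of Lan [16] with backtracking, familiar from noisy search [17], and with random thresholds, as in the sparse vector technique [18].

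Section 2 states the problem, and Section 3 builds the hard instances. Sections 4 and 5 prove the lower bounds. Section 6 presents a method for a known distribution, and Section 7 restarts it to match the second bound.

## 2. Problem Statement and Preliminaries

Let $Q$ be a convex compact set in a finite-dimensional normed space. We consider

$$
F^*=\min_{x\in Q}\,[F(x)=f(x)+h(x)],
$$

where $f$ and $h$ are convex and continuous on $Q$, and $h$ is known. The prox-function $d$ is continuous and $1$-strongly convex, with $0=d(x_0)\le d\le R^2/2$ on $Q$. Hence $\|x-x_0\|\le R$ on $Q$. We fix $M>0$ and $\nu\in[0,1]$, and put $q=2/(1+\nu)$, so that $q\nu=2-q\le1$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1.** An *answer* to a query $x\in Q$ is an affine function $\ell$ with $\ell\le f$ on $Q$. Its *real error* is the least $\delta$ such that

$$
f(y)\le \ell(y)+\frac{M}{1+\nu}\|y-x\|^{1+\nu}+\delta,\qquad \forall y\in Q. \tag{3}
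$$

The answer is *exact* if its real error is zero.

An answer with real error at most $\delta_u$ satisfies the inequalities of the $(\delta_c+\delta_u,L(\delta_c))$-oracle of [1] for every $\delta_c>0$. If $f$ has an $(M,\nu)$-Hölder subgradient, then its tangents $f(x)+\langle\nabla f(x),\cdot-x\rangle$ are exact.

As an example, let $f(x)=\max_{u\in U}\{\langle Ax,u\rangle-\phi(u)\}$ be Hölder smooth. Every $u\in U$ gives an answer, and a maximizer gives an exact one. An inner solver may often find the maximizer without certifying it.

**Definition 2.** A *profile* is a sequence $0\le\delta_1\le\dots\le\delta_N\le\infty$ with $\delta_1<\infty$. An oracle *obeys* it if, for any $N$ queries and every $k$, the $k$-th smallest real error is at most $\delta_k$. The function $f$ is fixed in advance, while an answer may depend on all queries made so far.

A randomized method makes $N$ queries, sees only the answers, and returns $\hat x\in Q$. It has *accuracy* $\varepsilon$ under a profile if $\mathbb P(F(\hat x)-F^*\le\varepsilon)\ge2/3$ for every $f$ and every oracle obeying the profile.

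The *risk* $\mathcal E$ of a profile is the infimum of those $\varepsilon$ for which such a method exists in every space and for all $Q,d,h$ with the given $R$. The method may depend on $M$, $\nu$ and the profile. We count only oracle calls, and all auxiliary problems are solved exactly.

We write

$$
\bar T(G,N)=\max\Big\{1,\frac{G^2}{N}\Big\},\qquad 
B(G,N)=\frac{MR^{1+\nu}}{G^{(1+\nu)/2}\,\bar T(G,N)^{\nu}}.
$$

For $\nu=1$ this gives $B(G,N)=MR^2\min\{1/G,\,N/G^3\}$. Also, $B(G,G)$ is the classical optimal rate for $G$ exact calls [4, 6]. If the exact answers were marked, one could attain this rate by repeating each query until it is answered exactly.

## 3. Hard Instances

In the proofs of Sections 3–5, $Q$ is the unit Euclidean ball in $\mathbb R^D$, $d(x)=\|x\|^2/2$, $h=0$, $R=1$ and $M=8$. The general case follows by passing to $\frac{MR^{1+\nu}}{8}f(x/R)$.

Let $U_r(x)$ be the closed ball of radius $r$ around $x$. For $\gamma\in(0,1]$, we call a function on $\mathbb R^D$ *$\gamma$-flat* if it is convex and Lipschitz with constant $\gamma^{\nu/(1+\nu)}$. A Lipschitz constant $\sqrt\gamma$ suffices for this. For a $1$-flat $\varphi$, define the convex function

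$$
S\varphi(x)=\min_{y}\{\varphi(y)+\|x-y\|^{1+\nu}\}.
$$

Tangents are always taken with the subgradient of least norm.

**Lemma 3.1.** *Let $\psi\le\varphi$, where $\varphi$ is $1$-flat and $\psi$ is $\gamma$-flat. Put $f=S\varphi$ and $r=\gamma^{1/(1+\nu)}$.*

1. *We have $\psi-\gamma\le S\psi\le\psi$ and $S\psi\le f$.*
2. *The function $f$ has an $(8,\nu)$-Hölder subgradient. An affine $\ell\le f$ on $\mathbb R^D$ has real error at most $2(f(x)-\ell(x))$ at $x$.*
3. *If $\varphi\le\psi+\omega$ on $U_r(x)$, then the tangent to $S\psi$ at $x$ is an answer for $f$ with real error at most $2\omega$.*

*Proof.* If $\|x-y\|\ge r$, then $\psi(y)+\|x-y\|^{1+\nu}\ge\psi(x)$. So the minimum in $S\psi(x)$ is attained in $U_r(x)$. This gives the first claim. It also gives $f(x)\le S\psi(x)+\omega$ in the third claim, which therefore follows from the second.

By concavity and the parallelogram identity,

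$$
\|u+v\|^{1+\nu}+\|u-v\|^{1+\nu}\le2(\|u\|^2+\|v\|^2)^{(1+\nu)/2}\le2\|u\|^{1+\nu}+2\|v\|^{1+\nu}.
$$

Using the minimizer for $x$ at the points $x\pm v$, we get $f(x+v)+f(x-v)\le2f(x)+2\|v\|^{1+\nu}$. Since $f-\ell\ge0$, it follows that

$$
(f-\ell)(x+v)\le2(f-\ell)(x)+2\|v\|^{1+\nu}.
$$

This bounds the real error. Now let $\ell$ be a tangent at $x$ with slope $g$, let $g'\in\partial f(x')$, and let $\|v\|=\|x'-x\|=t$. Then $\langle g'-g,v\rangle\le(f-\ell)(x'+v)\le8t^{1+\nu}$, which gives the Hölder bound. ∎

**Lemma 3.2.** *Let $w_1,\dots,w_P$ be a uniformly random orthonormal system in $\mathbb R^D$, with $D>P$. Let $x\in Q$ and an index $\iota$ be random. Assume that, for every $i$, the event $\{\iota=i\}$ and the value of $x$ on it are determined by $w_1,\dots,w_i$ and by randomness independent of the system. Then*

$$
\mathbb P\big(\exists j>\iota:\ |\langle w_j,x\rangle|>\Delta\big)\le \frac{P}{(D-P)\Delta^2}.
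$$

*Proof.* Given $w_1,\dots,w_i$, every later $w_j$ is uniform on the unit sphere of a subspace of dimension at least $D-P$. Hence $\mathbb E[\langle w_j,x\rangle^2\mathbf 1_{j>\iota}]\le1/(D-P)$. Apply Markov's inequality and sum over $j$. ∎

We call the directions with index above $\iota$ *hidden*.

**The chain.** Fix $G\le N'$ and $0<\varepsilon\le c_0B(G,N')$, where $c_0=10^{-11}$. Put $\bar T=\bar T(G,N')$ and

$$
n=16G,\qquad \kappa=\max\{1,\min\{G,\lfloor N'/n\rfloor\}\},\qquad 
\Delta=\frac{\varepsilon}{10^5\bar T},\qquad r=\Delta^{1/(1+\nu)},\qquad a=r^\nu .
$$

Then $ar=\Delta\le r$. Checking the three possible values of $\kappa$ gives $n/\kappa\le512\bar T$.

Take a random orthonormal system that begins with $w_1,\dots,w_{n+1}$, and put $w_0=0$. Independently, take i.i.d. $\sigma_1,\dots,\sigma_n\in\{0,1\}$ with mean $1/\kappa$. Define the levels $\beta_1=6\varepsilon$ and $\beta_{t+1}=\beta_t-14\Delta\sigma_t$, and the $\Delta$-flat functions

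$$
\varphi_t(x)=\beta_t+\frac a3\big(|\langle w_{t-1},x\rangle|-2\langle w_t,x\rangle\big),\qquad 
\bar\varphi_t=\max\{0,\varphi_1,\dots,\varphi_t\},\qquad t\le n+1.
$$

The *first phase* of the oracle consists of stages $t=1,\dots,n$. A query $x$ in stage $t$ is treated as follows.

- If $|\langle w_t,x\rangle|\ge11r$, the query is *deep*. The oracle returns the tangent to $S\bar\varphi_{t+1}$, and the stage ends.
- Otherwise the oracle returns the tangent to $S\bar\varphi_t$. The stage ends if this was its $\kappa$-th call.

If $N'\ge n$, the $n$ stages take at most $n\kappa\le N'$ calls. If $N'<n$, then $\kappa=1$, and we stop the phase after $N'$ calls. In stage $t$, all directions after $w_t$ are hidden.

**Lemma 3.3.** *There is $x^\circ\in\operatorname{span}\{w_1,\dots,w_{n+1}\}$ with $\|x^\circ\|\le1/2$ and $\bar\varphi_{n+1}(x^\circ)=0$. Moreover, for every method and all sufficiently large $D$, the following holds with probability at least $3/4$.*

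1. *Every query $x$ of the first phase satisfies $|\langle w,x\rangle|\le\Delta$ for all hidden directions $w$.*
2. *Let $\psi$ be any $1$-flat function with $\psi\le5\varepsilon$ on $U_r(x)$ for all these queries. For $f=S\max\{\bar\varphi_{n+1},\psi\}$, at least $G$ answers of the phase are exact, and all have real error at most $\varepsilon/\bar T$.*

*Proof.* Take $x^\circ=(18\varepsilon/a)\sum_{t=1}^{n+1}w_t$. Then $\varphi_t(x^\circ)\le0$ for all $t$. Since $a^2=\Delta^{q\nu}$,

$$
\|x^\circ\|^2\le324\cdot17\cdot10^5\,G\varepsilon^q\bar T^{q\nu}\le6\cdot10^8\left(\frac{8\varepsilon}{B(G,N')}\right)^q\le\frac14 .
$$

*Three likely events.* By Lemma 3.2, the first claim fails with probability at most $1/20$ when $D$ is large.

By Markov's inequality, $\sum_t\sigma_t\le8n/\kappa$ except with probability $1/8$. In that case

$$
\beta_{n+1}-8\Delta\ge6\varepsilon-(14\cdot8\cdot512\,\bar T+8)\Delta\ge5\varepsilon. \tag{4}
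$$

Let $N'\ge n$. Put $X_t=1$ if stage $t$ ends with a deep query, and $X_t=\kappa\sigma_t$ otherwise. The queries of stage $t$ are determined by the directions, the random bits of the method, and $\sigma_1,\dots,\sigma_{t-1}$. Given these, $X_t$ has mean $1$ and variance at most $\kappa\le G$. Chebyshev's inequality for this martingale gives $\mathbb P(\sum_tX_t<G)\le16/225$.

The three failure probabilities sum to less than $1/4$. Assume that none of the failures occurs. Let $x$ be a query of stage $t$ and let $y\in U_r(x)$. Then $|\langle w_s,y\rangle|\le2r$ for $s>t$.

*Deep queries.* For $s\ge t+2$ we have

$$
\varphi_{t+1}(y)\ge\beta_{t+1}+\tfrac a3(10r-4r)=\beta_{t+1}+2\Delta\ge\varphi_s(y).
$$

By (4), also $\varphi_{t+1}(y)\ge\psi(y)$. The answer is exact by Lemma 3.1.

*Other queries.* Here $|\langle w_t,y\rangle|\le12r$. Hence

$$
\varphi_t(y)\ge\beta_t-8\Delta\ge\psi(y),\qquad \varphi_s(y)\le\beta_{t+1}+6\Delta\quad(s>t).
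$$

If $\sigma_t=1$, then $\beta_{t+1}+6\Delta=\beta_t-8\Delta$, and the answer is exact. If $\sigma_t=0$, its real error is at most $28\Delta\le\varepsilon/\bar T$.

So stage $t$ contains at least $X_t$ exact answers. If $N'<n$, then every $\sigma_t$ equals $1$, and all $N'\ge G$ answers are exact. ∎

Our oracles will obey their profiles only on a likely event, so we add a *safeguard*. Before each answer, the oracle checks that the errors so far, the proposed answer, and zero errors for all remaining calls would obey the profile. If not, it returns tangents to the objective from then on. The resulting oracle always obeys the profile. The safeguard never acts in a run that obeys the profile without it.

## 4. Lower Bound for a Given Profile

In this section, we show that the cap on $T$ in (2) is necessary for every profile.

**Theorem 4.1.** *Let a profile have $J$ distinct entries, and let $\Phi$ be given by (2). Then*

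$$
\mathcal E\ge \frac{c\,\Phi}{\sqrt{\Lambda}},\qquad \Lambda=\min\{J,\ln(eN)\}.
$$

*This holds already for $h=0$ and functions with $(M,\nu)$-Hölder subgradient on Euclidean balls of large dimension.*

*Proof.* Suppose first that $\Phi>2B(1,N)$. Taking $G=1$ in (2) gives $\delta_1>\Phi/2$. The oracle $\ell\equiv0$ obeys the profile for both functions $\frac{\delta_1}{2}(1\pm\langle w,x\rangle)$, where $\|w\|=1$. For one of the two signs, the error of the output is at least $\delta_1/2$ with probability at least $1/2$. This settles the case.

Otherwise, let $G\le N$ be the largest index with $2B(G,N)\ge\Phi$. Put

$$
\varepsilon=\frac{c_0\Phi}{2\sqrt\Lambda},\qquad \mathcal K=\{k>G:\ \delta_k<10\varepsilon\},\qquad \bar T=\bar T(G,N).
$$

*Consequences of (2).* For $k>G$, the choice $T=\bar T(k,N)$ in (2) gives $\delta_k>\Phi/(2\bar T(k,N))$. Since $\bar T(G+1,N)\le4\bar T$, we get

$$
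\delta_k\ge\delta_{G+1}\ge\varepsilon/\bar T,\qquad k>G. \tag{5}
$$

For $k\in\mathcal K$, the value $T=\Phi/(2\delta_k)$ is admissible in (2). It gives $\Phi/2\le8k^{-1/q}(2\delta_k/\Phi)^\nu$, and so $\delta_k^{-q\nu}\le256/(k\Phi^2)$.

We can sum this bound directly. We can also group equal entries and apply it to the last index of each group. Together the two ways give

$$
\varepsilon^2\sum_{k\in\mathcal K}\delta_k^{-q\nu}\le\frac{256\Lambda\varepsilon^2}{\Phi^2}\le\frac1{360}. \tag{6}
$$

*The function.* Take the chain with $N'=N$. Continue its orthonormal system by $v_k$, $k\in\mathcal K$, in increasing order of $k$, and finally by $w_*$. Put $\Delta_k=\delta_k/10$, which lies in $[\Delta,\varepsilon]$ by (5), and $a_k=\Delta_k^{\nu/(1+\nu)}$. Define

$$
\psi_k(x)=3\varepsilon-a_k\langle v_k,x\rangle,\qquad \psi_*(x)=3\varepsilon-6\varepsilon\langle w_*,x\rangle,
$$

$$
\varphi=\max\Big\{\bar\varphi_{n+1},\ \max_{k\in\mathcal K}\psi_k,\ \psi_*\Big\},\qquad f=S\varphi.
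$$

The function $\psi_k$ is $\Delta_k$-flat, and $\psi_*$ is $\varepsilon$-flat. The function $\varphi\ge0$ vanishes at $x^\circ+\sum_{k\in\mathcal K}(3\varepsilon/a_k)v_k+w_*/2$. By (6), this point has squared norm at most $\frac14+\frac{90}{360}+\frac14<1$. Hence $F^*=0$.

*The oracle.* We run the first phase. If call number $k$ comes after it, then $k>G$, and we return the tangent to $S\theta_k$, where

$$
\theta_k=\max\Big\{\bar\varphi_{n+1},\ \max_{l\in\mathcal K,\ l\le k}\psi_l\Big\}.
$$

When that query is chosen, $w_*$ and all $v_l$ with $l\ge k$ are hidden. The direction $w_*$ is still hidden at the output.

By Lemmas 3.2 and 3.3, for large $D$ the following event has probability at least $0.7$: the conclusions of Lemma 3.3 hold, and all hidden coordinates of the later queries and of $\hat x$ are at most $\Delta$ in absolute value. We work on this event.

*The profile is obeyed.* On the balls $U_r(x)$ around the queries of the first phase, $\psi_k\le3\varepsilon+2a_kr\le5\varepsilon$ and $\psi_*\le5\varepsilon$. By Lemma 3.3 and (5), $G$ answers of that phase are exact, and the others have error at most $\delta_{G+1}$.

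Consider a later call $k$, at a point $x$. If $k\in\mathcal K$, then $\theta_k$ is $\Delta_k$-flat and $\theta_k(x)\ge\psi_k(x)\ge3\varepsilon-\Delta$. Every omitted piece is at most $3\varepsilon+\Delta$ at $x$. By Lemma 3.1,

$$
f(x)-S\theta_k(x)\le\varphi(x)-\theta_k(x)+\Delta_k\le3\Delta_k,
$$

so the real error is at most $6\Delta_k\le\delta_k$.

If $k\notin\mathcal K$, only $\psi_*$ is omitted, and $\theta_k\ge0$ is $\varepsilon$-flat. Then $f(x)-S\theta_k(x)\le5\varepsilon$, and the real error is at most $10\varepsilon\le\delta_k$. Thus the profile is obeyed, and the safeguard does not act.

*The output.* We have $f(\hat x)\ge\psi_*(\hat x)-\varepsilon\ge2\varepsilon-\Delta>\varepsilon$. By averaging, on some fixed instance the method fails with probability at least $0.7$. ∎

For a constant profile, Theorem 4.1 says that (1) with the best $p$ is optimal. This special case is essentially the trade-off of [2].

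Now let $\delta_1=\dots=\delta_G=0$, and let all other entries equal one number $\delta_u\ge B(G,N)$. Then $\Phi=B(G,N)$ and $J\le2$. So the loss of acceleration needs no large errors: errors of the order of the final accuracy suffice.

## 5. Impossibility of Adaptation

In this section, one method has to work under two profiles. Under the first, it is only asked to use $G$ exact answers to get below the uniform error bound by a constant factor. Under the second, almost all answers may be exact.

**Theorem 5.1.** *Let $1\le G\le N$, $0\le b\le N-G$ and $0<\eta\le10^{-6}MR^{1+\nu}$. Put*

$$
\varepsilon=\min\{\eta,\ c_0B(G,G+b)\}.
$$

*On a Euclidean ball of radius $R$ and sufficiently large dimension, no randomized method has both of the following properties, even for $h=0$ and functions with $(M,\nu)$-Hölder subgradient.*

- *(A) It has accuracy $\eta$ when at least $G$ answers are exact and all real errors are at most $220\eta$.*
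- *(B) It has accuracy $\varepsilon$ when at most $b$ answers are inexact and all real errors are at most $\varepsilon$.*

*Proof.* Take the chain with $N'=G+b$ and one more direction $w_*$. With $\psi_*$ as above, put

$$
\varphi=\max\{\bar\varphi_{n+1},\psi_*\},\qquad \chi(x)=120\eta\left(\langle w_*,x\rangle-\tfrac1{12}\right),
$$

$$
f=S\varphi,\qquad \tilde f=S\max\{\varphi,\chi\}.
$$

The function $\varphi$ is $\varepsilon$-flat. The function $\chi$ is $\eta$-flat, because $120\eta\le\sqrt\eta$.

We use the same rule for both objectives: run the first phase, and then return tangents to $f$. Since $f\le\tilde f$, these are valid answers for both. We add the safeguard of (B) for $f$ and the safeguard of (A) for $\tilde f$. We use the same random bits in the two runs and work on the event of Lemma 3.3.

*Both profiles are obeyed.* On the balls $U_r(x)$ around the queries of the first phase, $\langle w_*,\cdot\rangle\le2r\le1/12$. So $\chi\le0$ and $\psi_*\le5\varepsilon$ there, and Lemma 3.3 applies to both objectives. The phase has at most $G+b$ calls, at least $G$ exact answers, and errors at most $\varepsilon$.

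All later answers are exact for $f$, so the profile in (B) is obeyed. On $Q$ we have $\chi\le110\eta$, $f\ge0$ and $\varphi\le f+\varepsilon$. Hence $\tilde f-f\le110\eta$ on $Q$. By Lemma 3.1, the later answers have error at most $220\eta$ for $\tilde f$, so the profile in (A) is obeyed. Neither safeguard acts, and the two runs give the same $\hat x$.

*One of the runs fails.* We have $\min_Qf=f(x^\circ+w_*/2)=0$. If $f(\hat x)\le\varepsilon$, then $\psi_*(\hat x)\le2\varepsilon$, that is, $\langle w_*,\hat x\rangle\ge1/6$. In that case

$$
\tilde f(\hat x)\ge\chi(\hat x)-\eta\ge9\eta,\qquad\text{while}\qquad \min_Q\tilde f\le\tilde f(0)\le6\varepsilon\le6\eta .
$$

So at least one run fails with probability at least $3/4$. Properties (A) and (B) together would bound this probability by $2/3$. ∎

The number $N$ does not appear in $\varepsilon$. For $b=0$, a method with property (A) is no better with a fully exact oracle than an optimal method stopped after $G$ calls, up to a constant and the cutoff $\eta$.

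**Corollary 5.2.** *Let $\mathcal P_G$ be the profile with $G$ zeros and $N-G$ infinite entries.*

1. *There is no sequence $\varepsilon_G\to0$ such that, for every $N$ and every dimension, one method has accuracy $\varepsilon_G$ under $\mathcal P_G$ for all $G\le N$.*
2. *Let $\nu=1$, and let $N$ and the dimension be large. Every method misses the risk by a factor of at least $cN$ under one of the profiles $\mathcal P_{\lceil N^{2/3}\rceil}$ and $\mathcal P_{\lceil N/2\rceil}$.*

*Proof.* Take $\eta=10^{-6}MR^{1+\nu}$. For the first claim, fix $G$ with $\varepsilon_G\le\eta$. Theorem 5.1 with $b=0$ gives $\varepsilon_N>c_0B(G,G)$ for all $N\ge G$, a contradiction.

For the second claim, take $G=\lceil N^{2/3}\rceil$ and $b=\lfloor N/2\rfloor$. Either the method lacks accuracy $\eta$ under the first profile, or it lacks accuracy $cMR^2/N$ under the second. By Corollary 6.2 below, the two risks are at most $CMR^2/N$ and $CMR^2/N^2$. ∎

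## 6. Backtracking Level Method

In this section, we match Theorem 4.1 in the general setting of Section 2. The method keeps a stack of pairs $(y_j,u_j)$, each standing for the conjecture $F(y_j)\le u_j$. An answer can refute a conjecture but cannot confirm it. The method therefore tests each new conjecture $\kappa$ times before building on it.

Let $m$ be $h$ plus the maximum of all answers received so far, and let $\underline F=\min_Qm\le F^*$. For $j=1,\dots,T$, put

$$
\tau_j=\frac4{j+3},\qquad \varepsilon_j=\varepsilon\left(\frac{T}{2^{\lfloor\log_2j\rfloor}}\right)^3,\qquad 
\lambda_j=\varepsilon_j\left\lceil \frac{\underline F}{\varepsilon_j}\right\rceil,
$$

$$
z_j=\arg\min\{d(z):\ z\in Q,\ m(z)\le\lambda_j\}.
$$

The quantities $\underline F$, $\lambda_j$ and $z_j$ always refer to the current $m$. Note that $\tau_1=1$ and $\tau_j\varepsilon_j\ge\varepsilon/T$.

**Algorithm 1. Backtracking Level Method**

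*Input:* $\varepsilon>0$, $\delta\ge0$, and integers $T,\kappa\ge1$.

1. Query $x_0$. Set $j=1$ and $(y_0,u_0)=(x_0,0)$.
2. Draw an exponential variable $\xi$ with mean $10\delta$, taking $\xi=0$ if $\delta=0$. Set
$$x=(1-\tau_j)y_{j-1}+\tau_jz_j,\qquad v=(1-\tau_j)u_{j-1}+\tau_j(\lambda_j+\varepsilon_j),\qquad u=v+\xi .$$
3. Query $x$ and update $m$. Repeat this until $m(x)>u$ or, if $j<T$, until $\kappa$ calls have been made in this step.
4. If $m(x)\le u$, *push*: set $(y_j,u_j)=(x,u)$ and increase $j$ by one. Otherwise, if $j>1$ and $m(y_{j-1})>u_{j-1}$, *pop*: decrease $j$ by one.
5. Go to Step 2.

*Output:* the last queried point.

One pass through Steps 2–4 is a *round of depth $j$*. A round is *sound* if $F(x)\le u$, *borderline* if $u<F(x)\le u+\delta$, and *wrong* otherwise. We put $H_G=\min\{\ln(eG),\,2/(1-\nu)\}$, so that $\sum_{i=1}^Gi^{-q}\le H_G$.

**Theorem 6.1.** *Let $5\le G\le N$, $\kappa=\lceil4N/G\rceil$, $1\le T\le1+G^2/(60N)$ and*

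$$
\varepsilon\ge\max\left\{10^6\Big(1+\frac{H_G}{T}\Big)\frac{MR^{1+\nu}}{G^{(1+\nu)/2}T^\nu},\ \ 10T\delta\ln(20N)\right\}. \tag{7}
$$

*With probability at least $2/3$, the following holds. If at most $N$ calls have been made and at least $G$ answers had real error at most $\delta$, then a sound round of depth $T$ has begun. This round never ends, and its point satisfies $F(x)-F^*\le576\varepsilon$.*

*If $\delta=0$, the statement holds surely. If also $T=1$, it holds for any number of calls.*

*Proof.* Call an answer *good* if its real error is at most $\delta$.

*Sound and borderline rounds.* Since $m\le F$, a sound round is never refuted. At depth $j<T$ it pushes a pair that is never popped, and at depth $T$ it never ends. Hence there is at most one sound round of each depth.

For $\delta>0$ and every real $\alpha$, we have $\mathbb P(\alpha-\delta\le\xi<\alpha)\le(e^{0.1}-1)\mathbb P(\xi\ge\alpha)$. Apply this conditionally on the past, with $\alpha=F(x)-v$. It follows that the expected number of borderline rounds of each depth is at most $0.11$.

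By Markov's inequality and (7), the following three properties hold with probability at least $1-0.11-0.11-0.05>2/3$:

- no borderline round has depth $T$;
- there are at most $T-1$ borderline rounds of smaller depth;
- every $\xi$ is at most $\varepsilon/T$.

For $\delta=0$ they hold surely. We assume them from now on.

*The thresholds.* Since $\lambda_j\le\underline F+\varepsilon_j$ and $\xi\le\tau_j\varepsilon_j$,

$$
u-\underline F\le(1-\tau_j)(u_{j-1}-\underline F)+3\tau_j\varepsilon_j .
$$

The same inequality holds for the stored pairs, because $\underline F$ never decreases. Put $A_j=j(j+1)(j+2)(j+3)$. Then $(1-\tau_j)A_j=A_{j-1}$, and $A_j\tau_j\varepsilon_j\le24j^3\cdot8\varepsilon(T/j)^3$. Summing along the stack and using $A_j\ge j^4$ gives

$$
u\le\underline F+576\,\varepsilon(T/j)^3\le\underline F+576\,\varepsilon_j. \tag{8}
$$

For $j=T$ this is the claimed accuracy. It remains to assume that no sound round of depth $T$ has begun, and to show that fewer than $G$ answers were good.

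*Counting good answers.* Sound and borderline rounds contain at most $2(T-1)\kappa$ calls.

In a wrong round, a good answer gives $m(x)\ge F(x)-\delta>u$ and ends the round. So a wrong round has at most one good answer. Among the wrong rounds that have one:

- at most $N/\kappa$ end with a pop, since each push takes $\kappa$ calls, and none does if $T=1$;
- at most $T-1$ are followed by a sound round;
- at most one is the last round.

Call the remaining ones *long*. If their number is $\mathcal L$, then, counting Step 1, the number of good answers is at most

$$
2+3(T-1)\kappa+N/\kappa+\mathcal L\le2+G/2+\mathcal L. \tag{9}
$$

*A long round moves $z_j$ far.* Consider a long round of depth $j$. Write $z,\lambda$ for the values of $z_j,\lambda_j$ at its start. Mark by $+$ the quantities at the start of the next round, which has the same depth. Then $x^+-x=\tau_j(z^+-z)$.

Put $W=M(\tau_j\|z^+-z\|)^{1+\nu}$. The last answer was good and there was no pop. So (3) and the convexity of $m^+$ give

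$$
F(x^+)\le m^+(x^+)+W+\delta\le(1-\tau_j)u_{j-1}+\tau_j\lambda^++W+\delta=v^+-\tau_j\varepsilon_j+W+\delta .
$$

The next round is not sound, so $F(x^+)>v^+$. Also $F(x^+)\ge F^*$, and $v^+\le\lambda^++576\varepsilon_j$ by (8). Since $\delta\le\tau_j\varepsilon_j/2$, we obtain

$$
W\ge\max\{\tau_j\varepsilon_j/2,\ \ F^*-\lambda^+-576\varepsilon_j\}. \tag{10}
$$

*The number of long rounds.* Fix a group of depths $2^s\le j<2^{s+1}$, and put $t=2^s/T\le1$. These depths share $\varepsilon_j=\varepsilon/t^3$, $\lambda_j$ and $z_j$, and they satisfy $\tau_j\le4/(tT)$.

While $\lambda_j$ stays constant, its level set shrinks. By strong convexity, a round with $\lambda=\lambda^+$ therefore satisfies $d(z^+)-d(z)\ge\|z^+-z\|^2/2$. For a given value of $\lambda^+$, at most one round has $\lambda<\lambda^+$, and for it $\|z^+-z\|\le2R$. Hence the long rounds of the group with a given $\lambda^+$ satisfy

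$$
\sum\|z^+-z\|^2\le5R^2,\qquad\text{where}\quad \|z^+-z\|^2=\tau_j^{-2}(W/M)^q. \tag{11}
$$

Put $K=R^2(M/\varepsilon)^qT^{q-2}$. By (7), $K(1+H_G/T)\le10^{-6}G$.

The possible levels are $\lambda^+=\varepsilon_j(\lceil F^*/\varepsilon_j\rceil-l)$ with $l=0,1,\dots$. For each $l\le577$, the first bound in (10) and (11) allow at most $40Kt^{4q-2}\le40Kt$ long rounds.

For $l=577+i$ with $i\ge1$, the second bound in (10) gives $W\ge i\varepsilon_j$. This allows at most

$$
80KT^{-q}t^{3q-2}i^{-q}\le 80Kt\,i^{-q}/T
$$

long rounds. In particular there are none for $i>G$.

The values of $t$ sum to at most $2$ over all groups. Therefore

$$
\mathcal L\le2\,(578\cdot40K+80KH_G/T)\le G/20 .
$$

Now (9) is less than $G$, as required. ∎

**Corollary 6.2.** *For every profile, $\mathcal E\le C\Phi\ln(eN)$. Under $\mathcal P_G$,*

$$
c\,B(G,N)\le\mathcal E\le C\,B(G,N)\left(1+\frac{H_G}{\bar T(G,N)}\right), \tag{12}
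$$

*and a deterministic method attains the upper bound.*

*Proof.* Let $(G,T^*)$ attain the minimum in (2). Under $\mathcal P_G$, take $T^*=\bar T(G,N)$. If $G\ge5$, apply Theorem 6.1 with $\delta=\delta_G$, $T=\lceil T^*/60\rceil$ and equality in (7).

If $G\le4$, query $x_0$ every time and return a minimizer of $m$. By (3), its error is at most $MR^{1+\nu}+\delta_G\le C\Phi$. The lower bound in (12) is Theorem 4.1. ∎

The two sides of (12) agree up to a constant for each fixed $\nu<1$, and for all $\nu$ when $G^2\ge N\ln(eN)$. The table lists the main regimes for $MR^{1+\nu}=1$.

| Regime | Exact answers marked | Exact answers not marked |
|---|---|---|
| $\nu=0$ | $G^{-1/2}$ | $G^{-1/2}$ |
| $\nu=1$, $N\ge G^2$ | $G^{-2}$ | between $G^{-1}$ and $G^{-1}\ln(eG)$ |
| $\nu=1$, $N=G^{3-p}$, fixed $p\in(1,2]$ | $G^{-2}$ | $G^{-p}$ |
| fixed $\nu<1$, $N=G^{3-p}$, $p\in[1,2]$ | $G^{-(1+3\nu)/2}$ | $G^{-(2p\nu-\nu+1)/2}$ |

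The exponents in the last two rows are those of UIGM with power $p$. In [1] they are a choice of the user. Here they are minimax rates, and $p$ is determined by how diluted the exact answers are.

## 7. Restart Policy

In this section, we show that the dependence on $b$ in Theorem 5.1 is sharp up to logarithmic factors. Once $G$ is chosen, neither $b$ nor $N$ has to be known.

**Theorem 7.1.** *For every $G$ there is a deterministic method, independent of $N$, with the following property. Whenever at least $G$ of the answers received so far are exact and at most $b$ are inexact, its current output satisfies*

$$
F(\hat x)-F^*\le C\,B(G,G+b)\ln^4(eG).
$$

*Proof.* Put $G_0=\lfloor(G-1)/(\lceil\log_2G\rceil+1)\rfloor$. If $G_0\le4$, then $G\le C$. In that case it suffices to query $x_0$ every time and return a minimizer of $m$.

Otherwise put $I=\lceil\log_2G_0\rceil$. In epoch $i=0,\dots,I$, start Algorithm 1 afresh with $\delta=0$ and the parameters of Corollary 6.2 for $G_0$ exact answers among $N_i=2^iG_0$. Epoch $i<I$ ends as soon as it has made at least $N_i$ calls and is not in the middle of a round of depth $T$. Epoch $I$ has $T=1$ and never ends.

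Consider an epoch without a sound round of depth $T$. If $i<I$, Theorem 6.1 shows that its first $N_i$ calls contain fewer than $G_0$ exact answers. Any further calls belong to a single wrong round, which contains at most one more. If $i=I$, the theorem applies to all its calls. In both cases the epoch has at most $G_0$ exact answers.

Since $(I+1)G_0<G$, some epoch $i$ has a sound round of depth $T$. That round never ends, so it gives the current output.

If $i\ge1$, the previous epoch made at least $N_{i-1}$ calls, and at most $G_0$ of its answers were exact. Hence $N_{i-1}\le G_0+b$. In all cases $N_i\le2(G+b)$. By (8) and the choice of parameters, the error is at most

$$
C\,B(G_0,N_i)\ln(eG)\le C\,(G/G_0)^3\,B(G,G+b)\ln(eG).
$$

It remains to use $G/G_0\le C\ln(eG)$. ∎

This method has property (A) of Theorem 5.1 whenever $\eta\ge CB(G,N)\ln^4(eG)$. Among methods with that property, its dimension-free guarantee is optimal up to logarithmic factors for all $b$ simultaneously.

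## 8. Conclusion

We have determined, up to logarithmic factors, how far the bound of UIGM can be improved by exploiting real errors that are small but unobserved. The uniform error can be replaced by any order statistic $\delta_G$, provided that $N$ is replaced by $G$ and the acceleration parameter is capped at $G^2/N$. The choice of $G$ cannot be made adaptive. For a chosen $G$, the best accuracy with $b$ inexact answers is $B(G,G+b)$, again up to logarithmic factors.

Several questions remain open. We have not determined the logarithmic factors in general. For deterministic methods, the placement of the errors in our examples can be regarded as fixed in advance. For randomized methods it depends on the queries, and we do not know whether Theorem 4.1 survives without this dependence. Finally, Algorithm 1 stores all answers and solves its auxiliary problems exactly, so our upper bounds concern oracle complexity only.
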